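# Being First and Being Wrong: Error Rates in the Strategic Wald Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players privately sample a stationary signal about a common binary state, at flow cost $c$, before taking an unobserved safe or risky action. The first to take the risky action earns a premium $\Delta$. Ties are broken at random, and acting late is still profitable in the good state. This paper determines, asymptotically, how often the risky action is taken by mistake in every symmetric equilibrium. For a fixed premium, I give a condition that is necessary and sufficient, up to one knife-edge value of the prior, for mistakes to vanish with $c$. When $c$ and $\Delta$ are both small, there are two regimes. Without conclusive good news, and for nonlattice log-likelihood ratios of finite variance, each player errs like a single decision maker whose sampling cost is raised by an explicit multiple of $\Delta/\sqrt{\log(1/(c+\Delta))}$. With conclusive good news, and inconclusive evidence of finite mean, I find the exact error exponent, which is nondecreasing in the number of players. Adding rivals can therefore reduce the total number of mistakes, and adding information can increase it.

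## 1 Introduction

A laboratory testing a drug, a firm studying a market and a newspaper checking a story each run a sequential test. Each knows that rivals are running the same test and that the first to act is rewarded. The usual worry is that such races produce false starts. How many do they produce? Would cheaper information remove them? Do more rivals make matters worse?

For one decision maker, the theory begun by Wald (1947) gives the error probability for general signals when sampling is cheap. Bai (2022) formulates a strategic version of Wald's problem, with private signals, private actions and a premium for moving first. Its signals are conclusive Poisson arrivals, so all players who are still learning hold the same belief. With general signals their beliefs differ. The cost of waiting then depends on the whole distribution of the rivals' stopping times, which is itself determined in equilibrium.

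The objective of this paper is to obtain the error probabilities without computing the equilibrium. I allow any number $N$ of players and signals with stationary independent increments, including Brownian signals and inconclusive jumps. I study symmetric equilibria, break ties at random, and keep Bai's assumption that a late risky action is profitable in the good state. Let $\alpha$ be the probability that a player takes the risky action in the bad state. The results turn on whether a player can receive a *breakthrough*, a signal that proves the state is good.

Theorem 1 fixes the premium $\Delta>0$ and lets the cost $c$ vanish. Apart from one knife-edge prior, $\alpha$ vanishes exactly when three conditions hold. Breakthroughs must be possible, inconclusive evidence must never accumulate faster than the rivals' breakthroughs erode the chance of being first, and the premium must not be too large.

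Theorem 2 is the main result. Suppose there are no breakthroughs, and the log-likelihood ratio is nonlattice, with mean $\mu$ and finite variance $\sigma^2$ per unit of time in the good state. As $c$ and $\Delta$ vanish, at any relative speed, $\alpha$ is asymptotic to the error probability of a single decision maker with flow cost

$$
c^*=c+\frac{M_N}{N}\,\frac{\mu^{3/2}}{\sigma}\,\frac{\Delta}{\sqrt{\log\frac1{c+\Delta}}}. \tag{1}
$$

Here $M_N$ is the expected maximum of $N$ independent standard normal variables. Bai describes preemption as an endogenous cost of information. Formula (1) gives the size of that cost.

Theorem 3 treats breakthroughs. If the inconclusive part of the log-likelihood ratio has finite mean, then $\alpha=(c^{\theta_1}+\Delta^{\theta_N})^{1+o(1)}$ in the same limit, with explicit exponents. The exponent $\theta_N$ is nondecreasing in $N$, because rivals who may find a proof leave little time in which a gamble can win.

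**Related literature.** Preemption with private information is studied by Hopenhayn and Squintani (2011) and Bobtcheff, Bolte and Mariotti (2017). Besides Bai (2022), the closest models of learning about a common state are Hoppe-Wewetzer, Katsenos and Ozdenoren (2023), Bobtcheff, Lévy and Mariotti (2025) and Shahanaghi (2022). Each solves for equilibrium under a particular signal structure. Pant and Trombetta (2025) show that competition can improve accuracy through reputation, a channel absent here.

Campbell and Zhang (2024) prove existence in a mean field game of Brownian sequential testing, where agents interact through the strength of the signal. Sannikov and Zhong (2024) study contests in which players design their learning process. Christensen and Oliú (2026) study preemption with a commonly observed diffusion. To my knowledge, equilibrium error rates for general private signals have not been determined before.

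Several tools are borrowed. Lemma 3 is the monotonicity condition of Lasry and Lions (2007), which Bayraktar and Zhang (2016) and Bayraktar, Cvitanić and Zhang (2019) verify for convex rank rewards. I use it to compare an unknown equilibrium with an explicit trial rule. The reduction to one-sided tests is in the spirit of Lorden (1977). Writing a stopping payoff as an integral of a running maximum is due to Bank and El Karoui (2004); see also Bank and Föllmer (2003). The existence argument follows Reny (1999).

## 2 The model

### 2.1 Model setup

There are $N\ge2$ players and a state $\omega\in\{H,L\}$, with prior probability $p\in(0,1)$ on $H$. Each player pays $c>0$ per unit of time until she takes an irreversible action, $S$ or $R$. There is no discounting, and nobody observes another player's signals or action.

Action $S$ pays $0$. The first player to take $R$ gets $u_\omega$, and later ones get $u_\omega-\Delta_\omega$. Ties are broken uniformly at random. I write $\Delta=\Delta_H$.

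**Assumption 1.** $\Delta\ge0$, $\Delta_L\ge0$ and $u_L<0<u_H-\Delta$.

Let

$$
v=u_H-\Delta,\qquad k=\frac{1-p}{p}(-u_L),\qquad \kappa=\frac{k}{\Delta}.
$$

The ratio $\kappa$ compares the expected loss from a mistake with the expected premium.

**Definition 1.** A *technology* consists of a rate $a\ge0$ and a Lévy process $X$, with $X_0=0$ and law $P$, such that
$$b:=a-\log E e^{-X_1}\ge0.$$
The case $a=0$, $X\equiv0$ is excluded. In state $H$ a player observes $X$ with law $P$ and independent Poisson *breakthroughs* at rate $a$. In state $L$ she observes $X$ under the law with density $e^{-X_t}/Ee^{-X_t}$ on $[0,t]$, and independent Poisson *breakdowns* at rate $b$. Observations are independent across players given the state.

Write $P_H,P_L$ for the laws in the two states. Until a breakthrough or breakdown arrives, $X$ is the log-likelihood ratio. That is, if $\tau$ is a stopping time and $\mathcal D\in\mathcal F_\tau$ is an event on which $\tau<\infty$ and neither has arrived by $\tau$, then

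$$
P_L(\mathcal D)=E_H[e^{-X_\tau};\mathcal D]. \tag{2}
$$

Bai's *Poisson technology* is $X_t=(b-a)t$. The *Brownian technology* with precision $\nu>0$ is $X_t=(\nu-a)t+\sqrt{2\nu}\,\mathcal B_t$, where $\mathcal B$ is a standard Brownian motion. It has $b=0$. Inconclusive Poisson news corresponds to jumps of $X$. Throughout, $\mu=EX_1$ and $\sigma^2=\operatorname{Var}X_1$.

### 2.2 Strategies and equilibrium

A strategy $s=(\tau,d)$ is a finite stopping time together with an $\mathcal F_\tau$-measurable action. The filtration contains the player's observations and a private randomising device. An *equilibrium* is a strategy that is a best reply when all rivals use it. The error probabilities of $s$ are

$$
\alpha(s)=P_L(d=R),\qquad \beta(s)=P_H(d=S).
$$

Let $F_s(t)=P_H(\tau\le t,\ d=R)$. Let $Q_s(t)$ be the probability, in state $H$, that $R$ taken at $t$ comes first when all rivals use $s$. It is nonincreasing, and

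$$
(1-F_s(t))^{N-1}\le Q_s(t)\le(1-F_s(t-))^{N-1}.
$$

A player using $s$ against rivals using $r$ comes first in state $H$ with probability $W(s,r)=E_H[Q_r(\tau);d=R]$. By symmetry, $W(s,s)=(1-\beta(s)^N)/N$.

In all limits, $N,p,u_H,u_L$ and the technology are fixed, $\Delta_L$ stays bounded, and $\Delta$ is either fixed or tends to zero. Constants $C$ do not depend on $c$, on $\Delta$ as it tends to zero, or on the equilibrium. Limit statements hold along every sequence of equilibria. Without an argument, $\alpha$ and $\beta$ refer to the equilibrium.

## 3 An illustrative example

This section is heuristic and is not used in the proofs.

Let $N=2$ and $a=0$, and let the signal be Brownian. Suppose both players take $R$ when $X$ reaches a high level $B$. Then $\alpha=e^{-B}$. In state $H$ the stopping time has an approximately normal density $f$, with variance $\sigma^2B/\mu^3$.

Raising one's own level by $dx$ saves $k\alpha\,dx$ in errors and causes a delay of $dx/\mu$. Each unit of delay costs $c$ directly and $\Delta\int f^2$ in lost priority. As in a tournament of Lazear and Rosen (1981), the first-order condition is

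$$
k\alpha=\frac1\mu\Big(c+\Delta\int f^2\Big)=\frac1\mu\Big(c+\frac{\Delta\,\mu^{3/2}}{2\sqrt\pi\,\sigma\sqrt B}\Big).
$$

The bracket agrees with (1), since $M_2=1/\sqrt\pi$.

A constant level is not a best reply, however, because the rival's density varies over time. Moreover, the calculation depends on the rival's behaviour over time intervals of length one, while stopping times are spread over an interval of length $\sqrt B$. Nothing here excludes an equilibrium in which stopping times cluster on the finer scale. Lemma 4 below gets around this difficulty.

## 4 Equilibrium analysis

### 4.1 Single decision maker benchmark

When $\Delta=\Delta_L=0$, each player solves Wald's problem, and both errors vanish with $c$. For $a=0$ and nonlattice $X_1$ of finite variance, the classical asymptotic formula is $\alpha\sim c/(k\mu)$. Theorems 2 and 3 allow $\Delta=0$, so they contain this benchmark.

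### 4.2 Properties of equilibrium

**Lemma 1.** An equilibrium exists.

**Lemma 2.** For small $c$, every equilibrium satisfies

$$
k\alpha\le\frac\Delta N+Cc\log\frac1c,\qquad \beta\le Cc\log\frac1c .
$$

If $a>0$, then $S$ is taken only at beliefs at most $Cc$, and $\beta\le Cc$.

Good projects are therefore almost never abandoned when information is cheap. The error of interest is $\alpha$.

**Lemma 3.** For any strategies $s$ and $r$,

$$
W(s,r)+W(r,s)\ge W(s,s)+W(r,r).
$$

A *one-sided rule* is a stopping time $\eta$ with $E_H\eta<\infty$ at which the player takes $R$. It may never stop in state $L$, and $\alpha(\eta)=P_L(\eta<\infty)$. Since $W$ involves only state $H$, Lemma 3 applies to such rules. Given $\eta$ and a price $h>0$ for errors, define

$$
J_h(r)=-\Delta W(r,\eta)+cE_H\tau_r+h\,\alpha(r),
$$

where $\tau_r$ is the stopping time of $r$.

**Lemma 4.** Let $c$ be small, let $s=(\tau,d)$ be an equilibrium and let $\eta$ be a one-sided rule. Then

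$$
J_k(s)-J_k(\eta)\le\Delta[W(\eta,s)-W(s,s)]+c[E_H\tau-E_H\eta]+k[\alpha-\alpha(\eta)]\le\mathcal E,
$$

where $\mathcal E=C\big[c^2+(\Delta+\alpha)c\log\frac1c+\alpha\,\alpha(\eta)\big]$ and $C$ does not depend on $\eta$.

So an equilibrium strategy does almost as well against *any* trial rule as that rule does against itself. If the trial rule is nearly a best reply to itself at a price $h\ne k$, then $(k-h)(\alpha-\alpha(\eta))$ cannot be much above zero. Prices on the two sides of $k$ bracket $\alpha$. Only the trial rule needs to be regular.

### 4.3 Main results

The first theorem says when free information removes mistakes.

**Theorem 1.** Fix $\Delta>0$ and let $c\to0$.

1. If $a>0$, the process $X_t-(N-1)at$ is almost surely nonincreasing, and $\kappa>1-1/N$, then $\alpha\to0$.
2. If $a=0$, or that process is not almost surely nonincreasing, or $\kappa<1-1/N$, then $\alpha$ stays bounded away from zero.

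If the rivals wait for proof, a player who acts at $t$ is first in state $H$ with probability $e^{-(N-1)at}$. Her likelihood ratio is $e^{X_t}$. She is tempted to gamble whenever the product is large. Any Brownian component or upward jump makes this possible.

Call $X_1$ *nonlattice* if it is not concentrated on a set of the form $x+z\mathbb Z$.

**Theorem 2.** Suppose $a=0$ and $0<\sigma^2<\infty$. Let $(c,\Delta)\to(0,0)$ and define $c^*$ by (1). If $X_1$ is nonlattice, then

$$
\alpha\sim\frac{c^*}{k\mu}.
$$

Otherwise, $\alpha/c^*$ stays bounded away from $0$ and $\infty$.

The quantity $N\kappa\alpha$ is the players' total expected loss from mistakes, valued at $-u_L$ each, as a share of the expected premium. Lemma 2 bounds it by one as $c\to0$. In the nonlattice case, when $c$ is negligible in (1), Theorem 2 gives

$$
N\kappa\alpha\sim\frac{M_N}{\sqrt{(\sigma^2/\mu)\log(1/\Delta)}}. \tag{3}
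$$

The technology enters only through $\sigma^2/\mu$, which equals $2$ for every Brownian signal. Noise in the speed of learning protects accuracy, because it makes priority partly a matter of luck. Without noise the whole premium is dissipated, much as rents are in Bobtcheff, Lévy and Mariotti (2025).

**Proposition 1.** Suppose $a=0$ and $X_t=bt$. If $\Delta\to0$ and $c\log(1/\Delta)=o(\Delta)$, then $N\kappa\alpha\to1$.

For $a>0$, let $\psi(z)=\log Ee^{zX_1}\in(-\infty,\infty]$ and define

$$
\theta_n=\sup\{\theta\ge1:\ \psi(\theta-1)\le a+(n-1)a\theta\}\in[1,\infty],\qquad n\ge1 .
$$

This is nondecreasing in $n$. I use the convention $x^\infty=0$ for $0\le x<1$.

**Theorem 3.** Suppose $a>0$ and $E|X_1|<\infty$.

1. Let $(c,\Delta)\to(0,0)$. If $\theta_1<\infty$, then
$$\alpha=\big(c^{\theta_1}+\Delta^{\theta_N}\big)^{1+o(1)}.$$
If $\theta_1=\infty$, then $\alpha=0$ for all small $c$ and $\Delta$.
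2. For fixed $\Delta>0$ with $\kappa>1$, we have $\limsup_{c\to0}\alpha\le\kappa^{-\theta_N}$.

For the Brownian technology, $\theta_N=1+Na/\nu$. For the Poisson technology, $\theta_N=b/(b-Na)$ if $b>Na$, and $\theta_N=\infty$ otherwise.

## 5 Information and competition

### 5.1 Better information

An extra signal cannot hurt a single decision maker. In the race it can create mistakes that persist however cheap sampling becomes. The following is immediate from Theorem 1.

**Corollary 1.** Fix $a>0$ and $\Delta>0$ with $\kappa>1-1/N$, and let $c\to0$. If players observe only breakthroughs, then $\alpha\to0$. If they also observe a Brownian signal of any positive precision, or breakdowns at a rate $b>Na$, then $\alpha$ stays bounded away from zero.

For two players with Bai's technology, the dividing line is $b=2a$. This is the bound assumed in Bai's main theorem. For $a<b\le2a$ and a vanishing premium, Theorem 3 gives $\alpha=c^{\,b/(b-a)+o(1)}$, the same exponent as without a rival.

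**Remark.** Theorem 1 conflicts with part of Theorem 1 of Bai (2022), which I do not use. That theorem lists, for small $c$, an equilibrium in which players mix between $R$ and $S$ at time zero. Its verification checks only infinitesimal delays. The profile pays zero, whereas a long test followed by a late action pays at least $pv-O(c\log\frac1c)>0$. The same deviation rules out, for small $c$, random stopping that is completed by a date bounded independently of $c$. Near that date there is almost no priority left to lose in state $H$.

### 5.2 More rivals

The expected number of players who take $R$ in state $L$ is $N\alpha$. Formula (3) and Theorem 3 show that competition moves it in opposite directions in the two regimes.

**Corollary 2.** Fix $2\le N<N'$, and let $\alpha_N,\alpha_{N'}$ be equilibrium errors in the two games. Let $\Delta\to0$, with $c\to0$ faster than every power of $\Delta$.

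1. If $a=0$ and $X_1$ is nonlattice with finite variance, then $N'\alpha_{N'}/(N\alpha_N)\to M_{N'}/M_N>1$.
2. If $a>0$, $E|X_1|<\infty$ and $\theta_N<\theta_{N'}$, then $N'\alpha_{N'}/(N\alpha_N)\to0$.

The Brownian technology falls in the first case when $a=0$ and in the second for every $a>0$. For $a>0$ the benefit of rivals also appears at a fixed premium. If $\kappa>1$, Theorem 3 gives $\limsup_{c\to0}N\alpha\le N\kappa^{-1-Na/\nu}$, which tends to zero as $N$ grows.

## 6 Conclusion

The effect of a race on accuracy depends on whether the players can prove that they are right. If they cannot, a small premium acts as an extra sampling cost, given by (1) for nonlattice signals of finite variance. If they can, the rivals' prospect of a proof discourages gambling, and errors follow a power law that can only improve with more rivals.

The paper leaves open the knife edge $\kappa=1-1/N$ in Theorem 1, the sharp constant for lattice signals, and rates when the stated moment conditions fail. It does not treat asymmetric equilibria or observable actions.

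## A The player's problem and proofs of Lemmas 2–4

Divide the payoff by $-p$ and add $v$. A player facing rivals who use $r$ then minimises

$$
\mathcal L(s,r)=v\beta(s)-\Delta W(s,r)+cE_H\tau+k\alpha(s)+\frac{1-p}{p}\Big[cE_L\tau+\Delta_LP_L(R\text{ but not first})\Big].
$$

The last probability lies between $0$ and $(N-1)\alpha(r)\alpha(s)$.

An equilibrium strategy cannot be improved on any event of positive probability. In particular, an active player almost surely takes $R$ at once after a breakthrough, and never takes $R$ after a breakdown.

The Hellinger affinity of the two laws over a window of length $T$ is

$$
e^{-aT}Ee^{-X_T/2}=e^{-\gamma T},
$$

where $\gamma>0$ because the laws differ. The likelihood ratio test on such a window therefore errs with probability at most $e^{-\gamma T}$ in each state. I call it the *block test* of length $T$. By the strong Markov property it can be started at any stopping time.

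**Proof of Lemma 2.** Let $T=\gamma^{-1}\log(1/c)$. Running the block test at time zero gives loss at most $C(c+cT)$. The equilibrium loss is at least $k\alpha-\Delta/N$. This proves the first bound.

Replacing every use of $S$ by the block test raises the payoff by at least $p\beta v(1-c)-Cc-cT$. This cannot be positive, which proves the second bound.

Now let $a>0$. A player about to take $S$ at belief $p_\tau$ could instead wait one unit of time and take $R$ only after a breakthrough. Hence $p_\tau v(1-e^{-a})\le c$ on $\{d=S\}$. Finally, $p\beta=\mathbb E[p_\tau;d=S]\le Cc$, where $\mathbb E$ is the expectation under the prior. ∎

**Proof of Lemma 3.** Random tie-breaking amounts to inserting an interval at each atom of $F_s+F_r$ and interpolating both functions linearly on it. Do this, and use their sum as the new clock. This gives Lipschitz functions $F,\tilde F$ starting at zero, with $W(s,r)=\int f(\tilde F)\,dF$ for $f(x)=(1-x)^{N-1}$, and likewise for the other three terms.

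We must show that $\int(f(\tilde F)-f(F))\,d(F-\tilde F)\ge0$. Put

$$
\Psi=\int_{\tilde F}^{F}\big(f(\tilde F)-f(x)\big)\,dx .
$$

It starts at zero, and it is nonnegative because $f$ decreases. Differentiation gives

$$
(f(\tilde F)-f(F))\,d(F-\tilde F)=d\Psi+\big[f(F)-f(\tilde F)-f'(\tilde F)(F-\tilde F)\big]\,d\tilde F .
$$

The bracket is nonnegative because $f$ is convex. ∎

**Proof of Lemma 4.** The first inequality is Lemma 3.

For the second, let $T=2\gamma^{-1}\log(1/c)$. Let $s^+$ follow $s$, except that whenever $s$ would take $R$ it runs the block test of length $T$ and obeys the result. Let $s'=(\tau',d')$ take $R$ at $\eta$ if $s^+$ has not stopped strictly before $\eta$, and otherwise follow $s^+$.

Unless $s^+$ ends in $S$, the strategy $s'$ takes $R$ no later than $\eta$. Therefore

$$
\beta(s')\le\beta+c^2,\qquad W(s',s)\ge W(\eta,s)-\beta-c^2,\qquad E_H\tau'\le E_H\eta .
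$$

In state $L$,

$$
\alpha(s')\le\alpha(\eta)+\alpha c^2,\qquad E_L\tau'\le E_L\tau+\alpha T .
$$

Substitute these bounds in $\mathcal L(s,s)\le\mathcal L(s',s)$. The terms in $v\beta$ and $E_L\tau$ cancel. The middle expression of the lemma is then at most $C[c^2+\Delta\beta+\alpha\alpha(\eta)+c\alpha T]$, and Lemma 2 bounds $\beta$. ∎

## B Proof of Theorem 1

Let $Y_t=X_t-(N-1)at$, and let $G$ be the time of the first breakthrough.

**Part 1.** Take $\eta=G$. Then $\alpha(\eta)=0$, $Q_\eta(t)=e^{-(N-1)at}$ and $W(\eta,\eta)=1/N$. On $\{\tau<G\}$ we have $E_H[Q_\eta(G)\mid\mathcal F_\tau]=Q_\eta(\tau)/N$. Hence

$$
W(s,\eta)\le\frac1N+\Big(1-\frac1N\Big)E_H[Q_\eta(\tau);\,d=R,\ \tau<G]\le\frac1N+\Big(1-\frac1N\Big)\alpha .
$$

The last step uses (2) and $Q_\eta(\tau)\le e^{-X_\tau}$, which holds because $Y\le0$. Lemma 4 now gives

$$
\big[k-\Delta(1-1/N)\big]\alpha\le c/a+Cc\log(1/c).
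$$

The bracket is positive, so $\alpha\to0$.

**Part 2.** Suppose $\alpha\to0$ along some sequence. Fix $t$, and let $\mathcal D$ be the event that $R$ is taken by $t$ and $G>t$. By (2), $E_H[e^{-X_t};\mathcal D]\le\alpha$. The law of $X_t$ is fixed, so $P_H(\mathcal D)\to0$.

Since also $\beta\to0$, we get $F_s(t)\to1-e^{-at}$ and $Q_s(t)\to e^{-(N-1)at}$ for every $t$. The second inequality of Lemma 4 then gives, for every fixed one-sided rule,

$$
E_He^{-(N-1)a\eta}-\frac1N\le\kappa\,\alpha(\eta). \tag{4}
$$

If $a=0$, let $\eta$ be the first time that $X>y$, with $\eta=\infty$ after a breakdown. Its mean in state $H$ is finite by (5) below, and $\alpha(\eta)\le e^{-y}$. Then (4) fails for large $y$. So $a>0$.

Next fix $t,y\ge0$. Let $\eta=t$ if no breakthrough or breakdown has arrived by $t$ and $Y_t\ge y$. Otherwise let $\eta=G$. The left side of (4) equals $(1-1/N)e^{-Nat}P(Y_t\ge y)$. By (2), $\alpha(\eta)\le e^{-Nat-y}P(Y_t\ge y)$. Thus

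$$
P(Y_t\ge y)>0\quad\Longrightarrow\quad \kappa e^{-y}\ge1-1/N .
$$

Taking $t=y=0$ gives $\kappa\ge1-1/N$. A Lévy process that is not almost surely nonincreasing exceeds any given level with positive probability at a suitable fixed time. So $Y$ is nonincreasing. All three alternatives in Part 2 are thus excluded. ∎

## C Proofs of Theorem 2 and Proposition 1

Here $a=0$, and probabilities without a subscript refer to state $H$. Jensen's inequality gives $\mu>0$. Let $\bar X_t=\sup_{u\le t}X_u$ and $T_y=\inf\{t:X_t>y\}$. For $z\ge0$,

$$
P(T_z>t)\le P(X_t\le z)\le e^{z/2-\gamma t}. \tag{5}
$$

Hence $\|T_z\|_2\le C(1+z)$. By the strong Markov property the same bound holds for $T_{y+z}-T_y$, for any $y\ge0$.

Put

$$
\delta=c+\Delta,\quad A=\log\frac1\delta,\quad \varepsilon=c+\frac{\Delta}{\sqrt A},\quad B=\log\frac1\varepsilon,\quad \rho=\frac{\sigma}{\mu^{3/2}} .
$$

For small $\delta$ we have $\delta/\sqrt A\le\varepsilon\le\delta$, so $B\sim A$. By Lemma 2, $\alpha$ and $\beta$ are $O(\delta A)$. For any rule with $\alpha(\eta)=O(\delta)$, Lemma 4 therefore gives

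$$
J_k(s)-J_k(\eta)\le O(\delta^2A^2)=o(\varepsilon). \tag{6}
$$

It suffices to argue along subsequences, so assume $c/\varepsilon\to w\in[0,1]$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set

$$
g(y)=w+\frac{1-w}{\rho}(N-1)(1-\Phi(y))^{N-2}\phi(y),\qquad \bar g=\int g\phi .
$$

The function $g$ is positive, bounded and Lipschitz. Integration by parts gives $M_N=N(N-1)\int\Phi^{N-2}\phi^2$. Thus $\bar g=w+(1-w)M_N/(N\rho)$, and $c^*/\varepsilon\to\bar g$.

Steps 1–5 show that $\alpha/\varepsilon\to\bar g/(k\mu)$ in the nonlattice case. Step 6 treats the lattice case.

**Step 1: the error as an integral of the running maximum.** By Fubini's theorem,

$$
\int_{T_y}^\infty e^{-\bar X_t}dt=e^{-y}\int_0^\infty e^{-z}(T_{y+z}-T_y)\,dz . \tag{7}
$$

This variable has $L^2$ norm at most $Ce^{-y}$. In particular, $\Lambda=\big(E\int_0^\infty e^{-\bar X_t}dt\big)^{-1}$ is positive and finite.

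For any finite stopping time $\tau$, the strong Markov property gives

$$
e^{-X_\tau}=\Lambda E\Big[\int_\tau^\infty e^{-\sup_{\tau\le u\le t}X_u}dt\,\Big|\,\mathcal F_\tau\Big]\ge\Lambda E\Big[\int_\tau^\infty e^{-\bar X_t}dt\,\Big|\,\mathcal F_\tau\Big], \tag{8}
$$

with equality if $X_\tau=\bar X_\tau$.

The function $ET_y$ is a multiple of the renewal function of the ascending ladder heights (Bertoin 1996, Chapter VI). Blackwell's renewal theorem (Feller 1971, Chapter XI) thus gives $E(T_{y+z}-T_y)\to z/\mu$ as $y\to\infty$. By (7), (8) and dominated convergence,

$$
e^yEe^{-X_{T_y}}\to\Lambda/\mu . \tag{9}
$$

**Step 2: the trial rule.** Fix $h>0$ and $\zeta\in(0,1]$. Constants below may depend on them. Let

$$
\lambda(y)=\log\frac{h\Lambda}{g(y)+\zeta},\qquad t_1=\Big\lfloor\frac{B-B^{0.9}}\mu\Big\rfloor,\qquad \xi=\frac{\mu t_1-X_{t_1}}{\sigma\sqrt{t_1}} .
$$

The function $\lambda$ is bounded and Lipschitz. Choose $K>\sup|\lambda|$, and call $\{T_{B-K}\le t_1\}$ the *early event*. By Kolmogorov's inequality its probability is $O(B^{-0.8})$.

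Set $\eta=T_{B-K}$ on the early event and $\eta=T_{B+\lambda(\xi)}$ otherwise. In state $L$ the rule never stops after a breakdown. Then

$$
T_{B-K}\le\eta\le T_{B+K},\qquad X_\eta=\bar X_\eta,\qquad \alpha(\eta)=Ee^{-X_\eta}\le e^K\varepsilon .
$$

The variable $\xi$ is asymptotically standard normal. The distance remaining at $t_1$ is $B^{0.9}+\sigma\sqrt{t_1}\,\xi+O(1)$. The time needed to cover it is that distance divided by $\mu$, up to $O_P(B^{0.45})$. Hence

$$
\eta=B/\mu+\rho\sqrt B\,(\xi+o_P(1)). \tag{10}
$$

Applying (9) conditionally on $\mathcal F_{t_1}$ and using bounded convergence gives

$$
\frac{\alpha(\eta)}{\varepsilon}\to\frac\Lambda\mu\int e^{-\lambda}\phi=\frac{\bar g+\zeta}{h\mu}. \tag{11}
$$

**Step 3: the local law of $\eta$.** I claim that

$$
\sup_tP(\eta\in[t,t+1])\le C/\sqrt B, \tag{12}
$$

and that, for $t=B/\mu+\rho\sqrt B\,y$,

$$
\rho\sqrt B\;P(\eta\in[t,t+l])=l\,\phi(y)+o(1), \tag{13}
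$$

uniformly for $y$ and $l\ge0$ in bounded sets.

The local limit theorem of Stone (1965), for nonlattice variables of finite variance, gives

$$
\Big|\sigma\sqrt{t_1}\,P(X_{t_1}\in I)-\int_I\phi\Big(\frac{x-\mu t_1}{\sigma\sqrt{t_1}}\Big)dx\Big|\le(1+|I|)\,o(1) \tag{14}
$$

uniformly over bounded intervals $I$. (The theorem is uniform over intervals of length at most one, and longer intervals are split.)

Let $Z=X_{t_1}-\lambda(\xi)$. It is the image of $X_{t_1}$ under an increasing map that moves points by at most $K$ and changes lengths by a factor $1+O(B^{-1/2})$. So (14) also holds for $Z$.

Let $X'_u=X_{t_1+u}-X_{t_1}$, which is independent of $Z$. Off the early event, $\eta>t_1$ and

$$
\eta=t_1+\inf\{u:Z+X'_u>B\}.
$$

Take $t=t_1+u$ with $u>0$. Up to the early event and a null set, $\{\eta\in[t,t+l]\}$ lies between the two events that $B-Z$ belongs to the open, respectively closed, interval with endpoints $\bar X'_u$ and $\bar X'_{u+l}$. The length of this interval is stochastically at most $\bar X_l$, which is in $L^2$. Conditioning on $X'$ and applying (14) proves (12), since the early event has probability $o(B^{-1/2})$.

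By time reversal, $\bar X_u-X_u$ has the law of $-\inf_{t\le u}X_t$. This variable increases in $u$ to an integrable limit, because $e^{-X}$ is a supermartingale. Hence

$$
E(\bar X'_{u+l}-\bar X'_u)-\mu l\to0\quad\text{as }u\to\infty,\text{ uniformly in }l.
$$

For $t$ as in (13), $u\sim B^{0.9}/\mu$, so $\bar X'_u=\mu u+o_P(\sqrt B)$. On the relevant interval, the integrand in (14) is therefore $\phi(y)+o_P(1)$. It is bounded, and the length of the interval is bounded in $L^2$, so

$$
\sigma\sqrt{t_1}\,P(\eta\in[t,t+l])=\mu l\phi(y)+o(1).
$$

Since $\sigma\sqrt{t_1}\sim\mu\rho\sqrt B$, this proves (13).

Define the cost of delay against $\eta$ by $D(t)=ct-\Delta Q_\eta(t)$. It is nondecreasing. By (12), there is $C_0$ such that

$$
D(t+l)-D(t)\le C_0\varepsilon(1+l)\quad\text{for all }t,l\ge0 . \tag{15}
$$

By (10), $F_\eta(B/\mu+\rho\sqrt By)\to\Phi(y)$. Together with (13), this gives

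$$
D(t+l)-D(t)=\varepsilon\,(g(y)\,l+o(1)), \tag{16}
$$

uniformly in the range of (13). The case $l=0$ of (13) shows that ties are negligible here.

**Step 4: the trial rule is nearly a best reply to itself at price $h$.** Define

$$
m(t)=h\Lambda e^{-\bar X_t},\qquad V(t)=D(t)+\int_t^\infty m,\qquad \mathcal R=V(\eta)-\inf_tV(t)\ge0 .
$$

By (2) and (8),

$$
J_h(\eta)=EV(\eta),\qquad J_h(s)\ge E[V(\tau);d=R].
$$

By (7), $\int_\eta^\infty m$ is $O(\varepsilon)$ in $L^2$. The Cauchy–Schwarz inequality then gives $E[V(\eta);d=S]\le C\sqrt\beta\,(cB+\varepsilon)=o(\varepsilon)$. Therefore

$$
J_h(s)-J_h(\eta)\ge E[V(\tau)-V(\eta);d=R]-o(\varepsilon)\ge-E\mathcal R-o(\varepsilon). \tag{17}
$$

Write $\mathcal R=\max(\mathcal R_1,\mathcal R_2)$, where $\mathcal R_1$ restricts the infimum to $t\le\eta$ and $\mathcal R_2$ restricts it to $t\ge\eta$.

*Stopping earlier.* Choose $K'\ge K$ with $h\Lambda e^{K'}\ge2C_0$, and let $T'=T_{B-K'}\le\eta$. Before $T'$ we have $m\ge2C_0\varepsilon$. By (15), $V(t)\ge V(T')$ for $t\le T'-1$. So only dates in $[T'-1,\eta]$ matter, and

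$$
\mathcal R_1/\varepsilon\le C_0(2+\eta-T'),
$$

which is bounded in $L^2$.

Off the early event, $m\ge\varepsilon(g(\xi)+\zeta)$ before $\eta$. By (10) and (16),

$$
D(\eta)-D(t)=\varepsilon\big(g(\xi)(\eta-t)+o_P(1)\big)
$$

uniformly over those dates. Hence $\mathcal R_1/\varepsilon\to0$ in probability, and so in mean.

*Stopping later.* We have $\mathcal R_2\le\int_\eta^\infty m$, so $\mathcal R_2/\varepsilon$ is also bounded in $L^2$. Off the early event, $m\le\varepsilon(g(\xi)+\zeta)$ from $\eta$ on. For each fixed $l$, (10), (16) and the monotonicity of $D$ then give

$$
\mathcal R_2\le\varepsilon\zeta l+o_P(\varepsilon)+\int_{\eta+l}^\infty m .
$$

Bound the expectation of the last term, off the early event, by the strong Markov property at $\eta$. Uniform integrability then yields

$$
\limsup\frac{E\mathcal R}{\varepsilon}\le q(\zeta):=\inf_{l>0}\Big\{\zeta l+(1+\sup g)\,E\int_l^\infty e^{-\bar X_u}du\Big\}. \tag{18}
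$$

The bound $q(\zeta)$ tends to zero with $\zeta$.

**Step 5: bracketing the error.** Subtract (17) from (6) and use (18):

$$
(k-h)(\alpha-\alpha(\eta))\le(q(\zeta)+o(1))\,\varepsilon .
$$

For $h<k$, (11) gives

$$
\limsup\frac\alpha\varepsilon\le\frac{\bar g+\zeta}{h\mu}+\frac{q(\zeta)}{k-h}.
$$

For $h>k$, it gives

$$
\liminf\frac\alpha\varepsilon\ge\frac{\bar g+\zeta}{h\mu}-\frac{q(\zeta)}{h-k}.
$$

Let $\zeta\to0$ and then $h\to k$. This proves the nonlattice case.

**Step 6: the lattice case.** Use the same rule with $\lambda\equiv0$. The lattice local limit theorem (Feller 1971, Section XV.5), summed over the lattice points in $I$, gives (14) with right side $C+|I|\,o(1)$. Thus (12) and (15) still hold. In place of (16) we obtain

$$
D(t+l)-D(t)\ge\varepsilon\,(g(y)l-C-o(1)), \tag{19}
$$

with $C$ independent of $l$ and $y$.

The $L^2$ bounds in Step 4 did not use (16), so $E\mathcal R=O(\varepsilon)$. With $h=k/2$, (6) and (17) give $\alpha\le\alpha(\eta)+O(\varepsilon)=O(\varepsilon)$.

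For the lower bound, suppose $\alpha/\varepsilon\to0$ and take $h=k$. By (2) and (8), $E[\int_\tau^\infty m;\,d=R]\le k\alpha$. Since $\beta\to0$, it follows that $\int_\tau^\infty m=o_P(\varepsilon)$. On the other hand, for each fixed $l$,

$$
\varepsilon^{-1}\int_{\eta+l}^\infty m\ge k\Lambda e^{B-\bar X_{\eta+l+1}} .
$$

The exponent is tight, because overshoots are tight when the mean is positive and finite. Hence $\tau-\eta\to\infty$ in probability.

By (10), (19) and $g>0$, we get $(V(\tau)-V(\eta))/\varepsilon\to\infty$ in probability. Now $V(\tau)-V(\eta)+\mathcal R\ge0$ and $E\mathcal R=O(\varepsilon)$. So Fatou's lemma and the first inequality in (17) give $(J_k(s)-J_k(\eta))/\varepsilon\to\infty$. This contradicts (6) and completes the proof of Theorem 2. ∎

**Proof of Proposition 1.** Fix $h>0$ and take $\Delta<h$. Let $\eta$ be a random time with

$$
(1-F_\eta(t))^{N-1}=\min\{1,(h/\Delta)e^{-bt}\},
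$$

and let the rule never stop after a breakdown. Then $\Delta Q_\eta(t)\le he^{-bt}$, with equality on the support of $\eta$. By (2),

$$
J_h(s)\ge0,\qquad h\alpha(\eta)=\Delta W(\eta,\eta)=\frac\Delta N,\qquad J_h(\eta)=cE\eta=O\Big(c\log\frac1\Delta\Big)=o(\Delta).
$$

Lemmas 2 and 4 give $J_k(s)-J_k(\eta)\le o(\Delta)$. Hence $(k-h)(\alpha-\Delta/(Nh))\le o(\Delta)$. Let $h\to k$ from each side. ∎

## D Proof of Theorem 3

For $n\in\{1,N\}$, let $Y^n_t=X_t-(n-1)at$. By (2),

$$
E_L\big[e^{\theta Y^n_t};\text{ no breakdown by }t\big]=\exp\big\{t\,[\psi(\theta-1)-a-(n-1)a\theta]\big\}. \tag{20}
$$

The function $\psi$ is convex and lower semicontinuous. So the bracket is nonpositive for finite $\theta\in[1,\theta_n]$, and positive or infinite for $\theta>\theta_n$.

**Step 1: the upper bounds.** A rival who has had a breakthrough has taken $R$, unless she took $S$ earlier. By Lemma 2,

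$$
Q_s(t)\le(\beta+e^{-at})^{N-1}\le e^{-(N-1)at}+Cc .
$$

Consider a player who takes $R$ at $\tau$ without a breakthrough. She could instead wait for $T=a^{-1}\log(1/c)$, take $R$ if a breakthrough arrives, and take $S$ otherwise. In state $H$ this loses at most $\Delta Q_s(\tau)+vc+cT$. In state $L$ it gains at least $-u_L-cT$. Optimality therefore requires

$$
\Delta e^{Y^N_\tau}+Cc\log(1/c)\,e^{Y^1_\tau}\ge k-Cc\log(1/c).
$$

Fix $\zeta\in(0,1/2)$. For small $c$, either the first term on the left is at least $(1-2\zeta)k$ or the second is at least $\zeta k$.

By (20), the process $e^{\theta Y^n_t}\mathbf 1\{\text{no breakdown by }t\}$ is a $P_L$-supermartingale for finite $\theta\in[1,\theta_n]$. The maximal inequality gives

$$
\alpha\le\Big(\frac{\Delta}{(1-2\zeta)k}\Big)^{\theta}+\Big(\frac{Cc\log(1/c)}{\zeta k}\Big)^{\theta'}
$$

for all finite $\theta\in[1,\theta_N]$ and $\theta'\in[1,\theta_1]$. This proves Part 2 and the upper bound in Part 1. Since $\theta_N\ge\theta_1$, it also proves the claim for $\theta_1=\infty$.

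For the lower bound, put $x_1=c$ and $x_N=\Delta$. Fix $n\in\{1,N\}$ and a finite $\theta>\theta_n$, and assume $x_n>0$. It suffices to show that

$$
\alpha\ge x_n^\theta/C\quad\text{for small }c\text{ and }\Delta, \tag{21}
$$

where $C$ may depend on $\theta$. Write $Y=Y^n$ and $\mu_Y=\mu-(n-1)a$.

**Step 2: a misleading block of evidence.** I claim that there are $t_0,y,K>0$ with

$$
P_L\Big(\text{no breakdown by }t_0,\ Y_{t_0}\ge y,\ \inf_{t\le t_0}X_t\ge-K\Big)>e^{-\theta y},\qquad (a+\mu)t_0<\theta y. \tag{22}
$$

By monotone convergence it is enough to obtain this without the condition involving $K$. Let

$$
\pi(t,y)=P_L(\text{no breakdown by }t,\ Y_t\ge y)=e^{-nat}E[e^{-Y_t};Y_t\ge y].
$$

If $\pi(t,y)\le e^{-\theta y}$ for all $t,y>0$, then (20), evaluated at an exponent in $(\theta_n,\theta)$, would be bounded in $t$. That is false, so $\pi(t_0,y)>e^{-\theta y}$ for some $t_0,y>0$. Since $\pi(t_0,y)\le e^{-nat_0-y}$, we also have $nat_0+y<\theta y$.

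If $y\ge\mu_Yt_0$, then $(a+\mu)t_0=(na+\mu_Y)t_0<\theta y$, as required.

Otherwise $\mu_Y>y/t_0>0$, and so $na+\mu_Y<\theta\mu_Y$. Choose $\zeta>0$ with $na+\mu_Y+\zeta<\theta(\mu_Y-\zeta)$. Replace $t_0$ by a large number and $y$ by $(\mu_Y-\zeta)t_0$. The law of large numbers gives $\pi(t_0,y)\ge\frac12e^{-(na+\mu_Y+\zeta)t_0}>e^{-\theta y}$. Both parts of (22) follow.

Now let $K_1$ be a large constant, and put

$$
j=\Big\lceil\frac{\log(1/x_n)+K_1}{y}\Big\rceil,\qquad t=jt_0 .
$$

Let $\mathcal D$ be the event that the increments in each of the first $j$ blocks belong to the event in (22). Then

$$
P_L(\mathcal D)\ge e^{-\theta jy}\ge x_n^\theta/C .
$$

On $\mathcal D$ we have $e^{Y_t}\ge e^{K_1}/x_n$, and $X\ge-K$ throughout $[0,t]$. By Lemma 2, for small $c$ the player has not taken $S$ by $t$ on $\mathcal D$. She has either taken $R$ or is still active.

**Step 3: a player who would lose enough by waiting acts soon.** Choose $l$ with $e^{-al}=1/4$. Let $\bar F(u)=P_H(d=R,\ \tau>u)$. Then $1-F_s=\beta+\bar F$ and $\bar F(u)\le e^{-au}$. Put

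$$
D_0=cl+\Delta\big[\bar F(t)^{N-1}-\bar F(t+l)^{N-1}\big].
$$

For small $c$ and $\Delta$, $D_0\le v$.

For a player who is active at $t$ on $\mathcal D$, compare her equilibrium continuation with taking $R$ at $t$. In state $H$ the continuation never does better. It loses at least $D_0$ if $R$ is not taken by $t+l$, by convexity of $x^{N-1}$. In state $L$ it gains at most $-u_L+\Delta_L$. Hence, for a constant $C_1$,

$$
e^{X_t}D_0\,P_H(\text{no }R\text{ by }t+l\mid\mathcal F_t)\le C_1 .
$$

Suppose that

$$
e^{X_t}D_0\ge8C_1\quad\text{on }\mathcal D . \tag{23}
$$

The conditional probability above is then at most $1/8$, while the probability of no breakthrough in $(t,t+l]$ is $1/4$. So with conditional $P_H$-probability at least $1/8$, she takes $R$ by $t+l$ and has no breakthrough by then.

Choose $z\ge0$ with $P(X_l>z)\le1/16$. By (2), her conditional probability of taking $R$ in state $L$ is at least $e^{-z}/16$. Thus $\alpha\ge e^{-z}P_L(\mathcal D)/16$, and (23) implies (21).

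**Step 4: conclusion.** If $n=1$, then $e^{X_t}D_0\ge e^{K_1}l$ on $\mathcal D$, so (23) holds for large $K_1$.

If $n=N$, then $e^{X_t}\ge e^{K_1+(N-1)at}/\Delta$ on $\mathcal D$. There are three cases.

1. Suppose $\bar F(t)\ge e^{-at}/2$. Then $D_0\ge\Delta(2^{1-N}-4^{1-N})e^{-(N-1)at}$, and (23) holds for large $K_1$.

2. Suppose $e^{-at}\le4\beta$. Then $e^{X_t}D_0\ge e^{K_1}cl/(4\beta\Delta)$ on $\mathcal D$. Since $\beta\le Cc$ and $\Delta\le1$, (23) again holds for large $K_1$.

3. Suppose neither inequality holds. Then
$$
P_H(R\text{ by }t,\text{ no breakthrough by }t)\ge e^{-at}-\bar F(t)-\beta\ge e^{-at}/4 .
$$
By (22), there is $\zeta>0$ with $(a+\mu+\zeta)t_0\le\theta y$. For small $\Delta$ the date $t$ is large, so $P(X_t>(\mu+\zeta)t)\le1/8$. Breakthroughs are independent of $X$, so (2) gives
$$
\alpha\ge\tfrac18e^{-(a+\mu+\zeta)t}\ge\tfrac18e^{-\theta jy}.
$$

Inequality (21) holds in every case. ∎

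## E Proof of Lemma 1

Let $U(r,s)$ be the payoff from $r$ when all rivals use $s$, and let $\mathbb P=pP_H+(1-p)P_L$.

**Step 1: compactness.** Identify a strategy with the two adapted, nondecreasing, right-continuous processes giving the probabilities that $R$, respectively $S$, has been taken by $t$, conditional on the observations. The payoff $U(r,s)$ is affine in $r$.

Let $\Sigma$ be the set of strategies with $c\,\mathbb E\tau\le u_H+1$. It is a bounded convex subset of $L^2(\mathbb P\otimes e^{-t}dt)^2$. It is norm closed, by passing to almost everywhere convergent subsequences and using Fatou's lemma. So $\Sigma$ is compact and metrisable in the weak topology.

If $s_i\to s$ in $\Sigma$, the distribution functions of the date of $R$ converge at continuity points in each state. The bound on $\mathbb E\tau$ makes $\alpha$ and $\beta$ continuous, and $\mathbb E\tau$ is lower semicontinuous. By symmetry, $U(s,s)$ is a continuous function of $(\alpha(s),\beta(s))$ minus $c\,\mathbb E\tau$. It is therefore upper semicontinuous.

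**Step 2: profitable deviations are robust.** Suppose $s\in\Sigma$ is not an equilibrium. Since immediate $S$ pays zero, there is $r$ with $U(r,s)>\max\{U(s,s),-1\}$.

At an arbitrarily small loss, we may arrange that $r$ never takes $R$ at a positive date that is an atom of the rivals' date of $R$ in either state. There are countably many such dates. Keep finitely many, and replace $R$ by $S$ at the others, which carry little probability. For each remaining date $t$, no information arrives exactly at $t$ almost surely. The event that $r$ takes $R$ at $t$ can thus be approximated by an event known at a slightly earlier date that is not an atom. Take $R$ at that earlier date on the approximating event, if still active, and replace any remaining $R$ at $t$ by $S$. Acting earlier does not reduce the chance of being first, so the loss is as small as we wish. Since the payoff still exceeds $-1$, the modified $r$ lies in $\Sigma$.

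Let $s_i\to s$. The chance of being first converges at every positive date that is not an atom. At date zero it is a continuous decreasing function of the rivals' atom at zero, and that atom is upper semicontinuous in their strategy. Fatou's lemma gives $\liminf U(r,s_i)\ge U(r,s)$. Together with Step 1, this shows that $U(r,s')>U(s',s')$ for all $s'$ in a neighbourhood of $s$.

**Step 3: a fixed point.** Suppose there is no equilibrium. Cover $\Sigma$ by finitely many such neighbourhoods, with deviations $r_1,\dots,r_j$, and take a subordinate partition of unity $\chi_1,\dots,\chi_j$. By Brouwer's theorem, the map $s\mapsto\sum_i\chi_i(s)r_i$ has a fixed point $s^*$ in the convex hull of the $r_i$. Then

$$
U(s^*,s^*)=\sum_i\chi_i(s^*)\,U(r_i,s^*)>U(s^*,s^*),
$$

a contradiction. ∎
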